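# One-Round Distributed Inference for Bayesian Hierarchical Mixture Models with Any Number of Random Shards

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives conditions under which the joint posterior of a Bayesian hierarchical model with $N$ units can be recovered in total variation from one short message per shard. Units are allocated to shards at random, and each worker returns a weighted subsample of its units without knowing the hyperprior. The structural assumption is that the units' marginal likelihoods are, up to a small relative error, linear over a $K$-dimensional convex set. At fixed accuracy, the number of units in a message is then polynomial in $K$ and $\log N$, whatever the number of shards. The guarantee holds for every such data set, and simultaneously for all hyperpriors whose log marginal likelihood is within $O(K\log N)$ of the maximized log-likelihood. Neither identifiability nor asymptotic normality is needed.

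For normal mixtures in fixed dimension, with components in a compact set of nondegenerate normals, messages are polylogarithmic in $N$. This holds for any unit-level likelihood and any hyperprior, including Dirichlet processes, when the data come from the model. Two lower bounds explain the design. Averaging $S$ shard-level predictive distributions loses a factor of order $S/\log S$ in worst-case mean squared error in a two-component mixture. Without random allocation, one-round messages can require nearly $N$ bits.

**Keywords:** distributed posterior simulation, Bayesian hierarchical model, Dirichlet process mixture, balanced sampling

## 1 Introduction

A firm that customizes prices or solicitations needs a posterior distribution for each customer. It may observe millions of customers, each only a few times, so these posteriors depend heavily on the distribution of preferences in the population. That distribution is often given a flexible form, such as a mixture of normals with a finite or Dirichlet process hyperprior (Rossi, 2014).

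Bumbaca, Misra, and Rossi (2017) propose a two-stage architecture for such panels. The units are divided at random among $S$ workers, each of which reports once to a master. The master replies once, and the workers then draw their own unit-level parameters. In their algorithm the master averages the shards' posterior predictive distributions, which avoids having to match mixture components across shards. Their error analysis assumes a Bernstein-von Mises approximation in each shard. That approximation fails when a mixture has redundant components or weights near zero. It is therefore natural to ask whether any algorithm with this architecture can reproduce the single machine posterior under flexible heterogeneity, and with how many shards.

We show that one can, with no limit on the number of shards. Each worker sends a random weighted subsample of its units, and the master merges these into one small weighted panel. Suppose that the units' marginal likelihoods are nearly linear over a $K$-dimensional convex set, and that the hyperprior is not in gross conflict with the data. Subsamples of size polynomial in $K$ and $\log N$ then reproduce the *joint* posterior of the common parameters and all $N$ unit-level parameters to any fixed accuracy in total variation. The bound holds in finite samples, and its only randomness is that of the algorithm.

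For normal mixtures in fixed dimension with components in a compact set, $K$ is polylogarithmic in $N$ under a tail condition. The condition holds with high probability under the model, for every unit-level likelihood. For the hierarchical logit model with bounded covariates and short panels, it holds for every data set.

Section 2 reviews related work. Section 3 gives the algorithm and the main result, and Section 4 applies it to mixtures of normals. Section 5 presents the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

Most one-round methods combine subposteriors. The weighted average of Scott et al. (2016) is exact for normal subposteriors. The density product of Neiswanger et al. (2014) does not need normality, but its error bound grows exponentially with $S$ (Bardenet et al., 2017). Jordan et al. (2019) obtain a total variation guarantee for regular parametric models, using a further exchange of gradients. Bayesian Fusion (Dai et al., 2023) is exact for finite-dimensional targets, at a computational cost that Pagani et al. (2026) reduce by approximation. For mixtures, Campbell et al. (2015) and Song et al. (2020) align components across machines. The exact sampler of Williamson et al. (2013) moves data between machines repeatedly.

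A second literature compresses the data. Huggins et al. (2017) construct polynomial approximate sufficient statistics for generalized linear models, and these can be added across shards. Weighted subsamples, or coresets, were brought to Bayesian computation by Huggins et al. (2016). Two results are closest to ours. First, Campbell (2024) obtains coresets of polylogarithmic size with bounded Kullback-Leibler error. His weights are optimized against one full-data posterior, under subexponentiality and alignment assumptions. Second, Zhang (2026) compresses nonparametric mixture likelihoods to polylogarithmic size by matching moments of one- or two-dimensional observations. This requires the likelihood to be analytic in a low-dimensional observation, whereas a panel unit carries a whole history of outcomes and covariates. We know of no earlier one-round total variation guarantee with polylogarithmic messages for hierarchical mixtures with arbitrary unit-level likelihoods.

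Several of our tools are borrowed. The subsampling step is the flight phase of the cube method (Deville and Tillé, 2004; Chauvet and Tillé, 2006). The removal of influential units is related to Dunagan and Vempala (2004). The volume bound comes from universal portfolios (Cover, 1991; Blum and Kalai, 1999). The convex geometry of mixture likelihoods is due to Lindsay (1983), and the polynomial approximation of normal mixtures follows Ghosal and van der Vaart (2001). That random partitions can make summaries composable is known in combinatorial optimization (Mirrokni and Zadimoghaddam, 2015; Assadi and Khanna, 2017).

## 3 The Proposed Algorithm

A worker cannot know where the full-data posterior lies, because that posterior is much more concentrated than its own. Under random allocation, however, the full-data maximizer has high likelihood in every shard. Each worker therefore draws a subsample that is unbiased for its log-likelihood and has exactly the right gradient at its own maximizer. Exactness of the gradient makes the worker's error small. Unbiasedness makes the errors of different workers cancel.

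### 3.1 The Model

Let $y_i$ be the history of unit $i$. The model is

$$y_i\sim p_i(y_i\mid\beta_i),\qquad \beta_i\sim p(\beta_i\mid\theta),\qquad \theta\sim\Pi,\qquad i=1,\dots,N, \tag{3.1}$$

where the subscript on $p_i$ absorbs the covariates, $\theta\in\Theta$, and $N\ge10$. Write $Y=\{y_i\}$ and

$$f_i(\theta)=\int p_i(y_i\mid\beta)\,p(\beta\mid\theta)\,d\beta,\qquad \mathcal L(\theta)=\prod_i f_i(\theta).$$

We assume that no $f_i$ is identically zero.

The panel has *rank $K$ with tolerance $\eta$* if

$$e^{-\eta}f_i(\theta)\le a_i'w(\theta)\le e^{\eta}f_i(\theta)\qquad\text{for all } i \text{ and }\theta. \tag{3.2}$$

Here $w$ is a known measurable map from $\Theta$ onto a compact convex set $W\subset\mathbb R^K$, and $a_i\in\mathbb R^K$ is computed from the data of unit $i$.

Condition (3.2) is natural because $f_i$ is linear in the population distribution. A mixture of $K$ known components satisfies it with $\eta=0$. In general one takes $\Theta$ to contain all mixtures of the admissible components. The hyperprior may be confined to a nonconvex subset, such as the three-component mixtures.

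The *shortfall* of a hyperprior is

$$\Delta(\Pi)=\log\sup_\theta\mathcal L(\theta)-\log\int\mathcal L\,d\Pi. \tag{3.3}$$

The units are partitioned into shards $I_1,\dots,I_S$. We call the allocation *random* if each $I_s$, given its size, is a uniformly distributed subset of the units. This covers both independent assignment and a random split into equal parts.

### 3.2 Single Machine Algorithm $\mathcal A_1$

The benchmark draws $\theta$ from $\Pi(d\theta\mid Y)\propto\mathcal L(\theta)\Pi(d\theta)$. It then draws the $\beta_i$ independently from

$$p(\beta_i\mid\theta,y_i)\propto p_i(y_i\mid\beta_i)\,p(\beta_i\mid\theta). \tag{3.4}$$

Only the first step involves more than one unit.

### 3.3 Distributed Algorithm $\mathcal A_2$

Choose an accuracy $\epsilon\in(0,1/10]$, a failure probability $\delta\in(0,1)$, and a log-likelihood range

$$R\ge K\log(N+1)+\log(2eS/\delta). \tag{3.5}$$

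Set

$$m=\left(\frac{68R^2}{\epsilon\delta}\right)^2,\qquad \kappa=\frac1{144R^3}.$$

For weights $c_i\ge0$, let $\ell_c(w)=\sum_{c_i>0}c_i\log a_i'w$. A superscript $+$ denotes the pseudoinverse. Unspecified choices below are made by any fixed rule.

#### 3.3.1 Stage One

The workers proceed independently. Worker $s$ takes four steps.

1. **Fit.** Find a maximizer $w_s$ over $W$ of $\ell_s(w)=\sum_{i\in I_s}\log a_i'w$. Put $v_i=a_i/(a_i'w_s)$.

2. **Flag influential units.** Define
$$H_s=\sum_{i\in I_s}\omega_iv_iv_i',\qquad \tau_i=v_i'H_s^+v_i,$$
where $\omega_i=\kappa$ for flagged units and $\omega_i=1$ otherwise. Initially no unit is flagged. While some unflagged unit has $\tau_i>1/m$, flag it and recompute.

3. **Thin the other units.** Set every $c_i=1$. Call an unflagged unit *open* if $0<c_i<1/(m\tau_i)$. While at least $K+2$ units are open, do the following.
   - Take $K+2$ open units and a nonzero vector $z$ supported on them with $\sum z_iv_i=0$ and $\sum z_i\tau_i=0$.
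   - Let $t_+,t_->0$ be the largest steps for which $c+t_+z$ and $c-t_-z$ keep these weights in $[0,1/(m\tau_i)]$.
   - Move to $c+t_+z$ with probability $t_-/(t_++t_-)$, and to $c-t_-z$ otherwise.

4. **Report.** Send the units with $c_i>0$, together with their weights and flags.

#### 3.3.2 Common Parameters

The master takes two steps.

5. **Merge.** Find a maximizer $\hat w$ of $\ell_c$, and put $\hat v_i=a_i/(a_i'\hat w)$. Let $J$ be the set of flagged units. Retain, with weight one, each $i\in J$ for which
$$\hat v_i'\Big(\sum_{j\in J}\hat v_j\hat v_j'\Big)^+\hat v_i>\frac{\epsilon^2}{144R^4}.$$
Reweight all other received units so that their sum $\sum c_i\hat v_i\hat v_i'$ is unchanged and at most $K(K+1)/2$ of them have positive weight. Carathéodory's theorem for cones provides such nonnegative weights. Denote the final weights by $\tilde c_i$.

6. **Draw.** Put $\tilde{\mathcal L}(\theta)=\prod_{\tilde c_i>0}f_i(\theta)^{\tilde c_i}$. Draw $\theta$ from $\tilde\Pi(d\theta)\propto\tilde{\mathcal L}(\theta)\Pi(d\theta)$ and broadcast it.

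The hyperprior first appears in step 6. Any number of draws can be made there and sent in the same broadcast.

#### 3.3.3 Stage Two

For each broadcast $\theta$, every worker draws the parameters of all its units from (3.4).

#### 3.3.4 Accuracy and the Number of Shards

Our main result is the following (Appendix: Theorem 5). Fix any panel of rank $K$ with tolerance $\eta\le\epsilon/N$, and allocate it at random to any number of shards. Each message and the master's final panel contain

$$O\!\left(\frac{KR^4\log R}{\epsilon^2\delta^2}\right) \tag{3.6}$$

units, where the implied constant is absolute. With probability at least $1-\delta$, there is a constant $Z>0$ such that

$$\big|Z\tilde{\mathcal L}(\theta)-\mathcal L(\theta)\big|\le5\epsilon\,\mathcal L(\theta)+e^{3-R}\sup\mathcal L\qquad\text{for all }\theta\in\Theta. \tag{3.7}$$

Let $\mathrm{TV}$ be the total variation distance between the laws of $(\theta,\beta_1,\dots,\beta_N)$ under $\mathcal A_1$ and $\mathcal A_2$, given the data and the messages. On the event (3.7), simultaneously for all hyperpriors,

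$$\mathrm{TV}\le5\epsilon+\gamma,\qquad \gamma=e^{\Delta(\Pi)+3-R}. \tag{3.8}$$

On the same event, every measurable $\psi:\Theta\to[0,1]$, such as a predicted market share, satisfies

$$\Big|\int\psi\,d\tilde\Pi-\mathbb E[\psi\mid Y]\Big|\le20\,\epsilon\;\mathrm{sd}(\psi\mid Y)+4\gamma. \tag{3.9}$$

The error is thus measured against the uncertainty that remains after all $N$ units have been seen.

The number of shards enters only through $\log S\le\log N$ in (3.5), so accuracy imposes no maximum on it. Since $Z$ does not depend on $\Pi$, the same small panel also gives Bayes factors between hyperpriors for which $\gamma$ is small.

## 4 Application: Mixtures of Normals

Let $\beta_i\in\mathbb R^d$, with $d$ fixed. For $2\le B\le N$, define

$$V_B=\{\nu=(\mu,\Sigma):\ \|\mu\|\le B,\ B^{-2}I\preceq\Sigma\preceq B^2I\}.$$

Let $\Theta_B$ be the set of all probability measures on $V_B$. Put $p(\beta\mid\theta)=\int\phi_\nu(\beta)\,\theta(d\nu)$, where $\phi_\nu$ is the normal density. The number of components is unrestricted.

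Let $1/N\le\epsilon\le1/10$ and $S\le N$, and allocate the units at random. Algorithm $\mathcal A_2$ can be run with

$$O\big((B^8\log N)^{5d}(\log N)^5\epsilon^{-4}\big) \tag{4.1}$$

units in each message and in the final panel, with the following guarantees (Appendix: Theorem 6).

**(a) Any unit-level likelihood and any hyperprior.** Let the densities $p_i$ be arbitrary, and let $\Pi$ be any hyperprior on $\Theta_B$. If $Y$ is generated from (3.1), then $\mathbb E[\mathrm{TV}]\le8\epsilon$. The constant in (4.1) depends only on $d$.

**(b) Every data set.** Let the unit-level model be multinomial logit, with bounded covariates, a bounded number of alternatives, and $O(\log N)$ observations per unit. Fix $B$. Let $\Pi$ be a fixed Dirichlet process whose base measure has a density on $V_B$ that is bounded away from zero. Then $\mathbb E[\mathrm{TV}]\le8\epsilon$ for every $Y$, where the expectation is over the algorithm alone. The constant in (4.1) depends on the fixed quantities.

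**(c) Unbounded components.** Let the $p_i$ be arbitrary. Consider a mixture with a fixed number of components, or a Dirichlet process with fixed concentration. Suppose that the components are independent draws from $G_0$, independent of the weights, and that $G_0(V_B^c)=O(B^{-r})$ for some $r>0$. The normal-inverse-Wishart distribution qualifies.

Fix $\epsilon$, take $B=(C\log N/\epsilon)^{1/r}$ for a large enough constant $C$, and let the master condition $G_0$ on $V_B$. Suppose that $N$ is large and $Y$ comes from the unrestricted model. Then the law of $(\beta_1,\dots,\beta_N)$ under $\mathcal A_2$ is within expected total variation distance $9\epsilon$ of the unrestricted posterior.

## 5 Lower Bounds

### 5.1 Averaging Predictive Distributions

Let $p(\beta\mid\theta)=(1-\theta)g_0(\beta)+\theta g_1(\beta)$, with known components and $\theta\in[0,1]$. Suppose that the units share a likelihood with finitely many outcomes, and that $g_0$ and $g_1$ induce distinct, strictly positive outcome distributions.

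Fix $S$ shards of at most $n$ units each. Each worker returns a member of this family, with a weight $\hat\theta_s\in[0,1]$ computed from its own data. Posterior predictive distributions have this form under every hyperprior and every tempering of the likelihood. Whatever rules the workers use,

$$\sup_\theta\ \mathbb E_\theta\Big(\frac1S\sum_s\hat\theta_s-\theta\Big)^2\ge\frac{c_0}{n(2+\log S)}, \tag{5.1}$$

where $c_0>0$ depends only on the two outcome distributions (Appendix: Theorem 7).

The full-data posterior mean under a uniform hyperprior has mean squared error $O(1/N)$. With equal shards, averaging therefore loses a factor of order at least $S/\log S$. The model has rank two, so (3.9) applies to it.

### 5.2 Nonrandom Allocation

There is a latent class model with $K=O(\log N)$ and $\eta=0$ in which the uniform hyperprior has shortfall $O(\log^2N)$ on every data set. Under random allocation, $\mathcal A_2$ needs only polylogarithmic messages in this model. With two prescribed shards, every one-round procedure that draws $\theta$ accurately on all data sets needs $\Omega(N/\log^2N)$ bits (Appendix: Theorem 8). The same construction shows that a short message cannot serve all hyperpriors regardless of their shortfall.

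## 6 Conclusions

For panels of low rank, random allocation and one short report per worker suffice to recover the joint hierarchical posterior under every hyperprior of moderate shortfall. This includes Dirichlet process mixtures of normals under the conditions of Section 4. The number of shards is unrestricted, and the master's simulation uses only a small weighted panel.

The results have three limitations. First, they bound communication and panel size. Concave maximizations, integrals and posterior draws are treated as exact, and no mixing time is claimed for a Markov chain used in step 6. Second, the exponents and constants are large, so the bounds are not tuning rules for panels of current sizes. Third, (3.8) is uninformative for a hyperprior whose shortfall exceeds $R$, as can happen with a badly misspecified parametric population distribution.

## 8 Appendix: Theorems

In Theorems 1 to 5 the data are fixed and satisfy (3.2). Each $a_i'w$ is nonnegative on $W$, and by convexity all of them are positive at some common point. Hence every $\ell_c$ has a maximizer, at which $a_i'w>0$ whenever $c_i>0$.

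Let $w^*$ maximize $\ell(w)=\sum_i\log a_i'w$, and put

$$D(w)=\ell(w^*)-\ell(w),\qquad W_R=\{D\le R\},\qquad x_i(w)=\frac{a_i'w}{a_i'w^*}-1.$$

Let $U$ be the set of unflagged units, and write $\wedge$ for the minimum. Condition (3.5) implies $R\ge K+1$ and $R>4$.

**Theorem 1.** *Elementary Bounds*

**Claim.**

1. Let $w^\circ$ maximize $\ell_c$, let $w\in W$, and put $z_i=a_i'w/a_i'w^\circ-1$ for $c_i>0$. Then $\sum c_iz_i\le0$. If also $\ell_c(w^\circ)-\ell_c(w)\le R$, then
$$\sum_{|z_i|\le1/2}c_iz_i^2\le3R,\qquad \sum_{c_i=1}z_i^2\le9R^2.$$

2. Let $\lambda$ be the uniform distribution on $W$ within its affine hull. For every set $I$ of units,
$$\max_{W}\prod_{i\in I}a_i'w\le e(N+1)^K\int\prod_{i\in I}a_i'w\ \lambda(dw).$$

3. Let $F_1,F_2:W\to(-\infty,\infty]$ be convex and continuous, and suppose both vanish at $w^\circ$. If $t>\epsilon$ and $|F_1-F_2|\le\epsilon$ on $\{F_1\le t\}$, then $|F_1\wedge t-F_2\wedge t|\le\epsilon$ on $W$.

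*Proof.* **1.** The first inequality is the first-order condition at $w^\circ$. Put

$$\rho(z)=z-\log(1+z)\ge\frac{z^2}{2(1+|z|)}.$$

The first-order condition gives $\sum c_i\rho(z_i)\le\ell_c(w^\circ)-\ell_c(w)\le R$, which yields the bound $3R$. If $X^2=\sum_{c_i=1}z_i^2$, it also yields $X^2\le2R(1+X)$. Hence $X\le2R+1\le3R$.

**2.** Let $w^\circ$ maximize the product. The set $(Nw^\circ+W)/(N+1)$ has $\lambda$-measure at least $(N+1)^{-K}$. On this set the product is at least $(N/(N+1))^N\ge1/e$ times its maximum.

**3.** Only points with $F_1(w)>t$ need an argument. The segment from $w^\circ$ to such a point contains a point where $F_1=t$, and there $F_2\ge t-\epsilon>0$. Convexity and $F_2(w^\circ)=0$ give $F_2(w)\ge t-\epsilon$. □

**Theorem 2.** *Random Shards Locate the Full-Data Maximizer*

**Claim.** Under random allocation, with probability at least $1-\delta/2$,

$$\ell_s(w_s)-\ell_s(w^*)\le R\qquad\text{for all }s. \tag{8.1}$$

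*Proof.* Fix $w\in W$. The numbers $1+x_i(w)$ are nonnegative, and their mean is at most one by Theorem 1(1). Given $|I_s|=n$, Maclaurin's inequality gives

$$\mathbb E\prod_{i\in I_s}(1+x_i(w))\le\Big(\frac1N\sum_i(1+x_i(w))\Big)^n\le1.$$

Integrating against $\lambda$ and applying Theorem 1(2), we obtain

$$\mathbb E\exp\{\ell_s(w_s)-\ell_s(w^*)\}\le e(N+1)^K.$$

By Markov's inequality and (3.5), each shard violates (8.1) with probability at most $\delta/(2S)$. □

**Theorem 3.** *Balanced Thinning*

**Claim.** Fix any allocation.

1. Each message contains at most $2mK\log(1/\kappa)+mK+K+1$ units.
2. For every shard, $\sum_{i\in I_s}(c_i-1)v_i=0$ and $\sum_{i\in I_s}c_i=|I_s|$.
3. For any fixed vectors $b_i$ in a Euclidean space,
$$\mathbb E\Big\|\sum_{i\in U}(c_i-1)b_i\Big\|^2\le(K+2)\sum_{i\in U}\frac{\|b_i\|^2}{m\tau_i}.$$

*Proof.* **1.** Consider the determinant of $H_s$ on the span of the shard's $v_i$. Flagging unit $i$ multiplies it by $1-(1-\kappa)\tau_i\le e^{-1/(2m)}$. It never falls below $\kappa^K$ times its initial value. So at most $2mK\log(1/\kappa)$ units are flagged.

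After step 2, every unflagged unit has $0<\tau_i\le1/m$, so the initial weights respect the upper limits. Each move closes at least one unit permanently, and at most $K+1$ units remain open at the end. The sum of $c_i\tau_i$ over the shard's unflagged units keeps its initial value, which is at most $\operatorname{tr}(H_s^+H_s)\le K$. So at most $mK$ units end at their upper limit.

**2.** Each move preserves $\sum c_iv_i$. Taking the inner product with $w_s$ gives the second identity, since $v_i'w_s=1$.

**3.** Order the moves of all workers in one sequence. The weight vector is then a bounded martingale, and each increment has at most $K+2$ nonzero coordinates. Orthogonality of increments and the Cauchy-Schwarz inequality bound the left side by $(K+2)\sum_U\|b_i\|^2\operatorname{Var}(c_i)$. Finally,

$$\operatorname{Var}(c_i)\le\mathbb Ec_i^2\le\frac{\mathbb Ec_i}{m\tau_i}=\frac1{m\tau_i}.\qquad\square$$

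**Theorem 4.** *Merging the Shards*

**Claim.** Put $D_c(w)=\ell_c(w^*)-\ell_c(w)$. Under random allocation, with probability at least $1-\delta$, every $w\in W_R$ satisfies

$$\max_{i\in U}|x_i(w)|\le\frac{\epsilon}{12R}\qquad\text{and}\qquad|D_c(w)-D(w)|\le\epsilon. \tag{8.2}$$

*Proof.* Condition on an allocation that satisfies (8.1).

**1. Position of $w^*$ in each shard.** For $i\in I_s$, put

$$u_i=v_i'(w^*-w_s)=\frac{a_i'w^*}{a_i'w_s}-1.$$

Theorem 1(1) gives $\sum_{I_s}u_i^2\le9R^2$. Since $v_i$ lies in the range of $H_s$,

$$u_i^2\le\tau_i\,(w^*-w_s)'H_s(w^*-w_s)=\tau_i\sum_{j\in I_s}\omega_ju_j^2.$$

Thus $|u_i|\le3R/\sqrt m\le1/2$ for unflagged $i$. A second use of Theorem 1(1) now gives $\sum_{I_s}\omega_ju_j^2\le3R+9\kappa R^2\le4R$. Hence

$$|u_i|\le\tfrac12\ \text{ and }\ u_i^2\le4R\tau_i\ \text{ for }i\in U,\qquad 0<1+u_i\le4R\ \text{ for all }i. \tag{8.3}$$

**2. Size of $W_R$.** Let $H=\sum_sH_s$. For $w\in W_R$, put $h=w-w^*$. Then $v_i'h=(1+u_i)x_i$, so

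$$h'Hh=\sum_i\omega_i(1+u_i)^2x_i^2.$$

Theorem 1(1) gives $\sum x_i^2\le9R^2$. The flagged units therefore contribute at most $\kappa(4R)^2\cdot9R^2=R$, and

$$h'Hh\le R+\tfrac94\sum_Ux_i^2\le25R^2.$$

For $i\in U$, define

$$q_i=\frac{(H^+)^{1/2}v_i}{1+u_i},\qquad t_i=\|q_i\|^2.$$

Then $x_i=q_i'g$, where $g=H^{1/2}h$. Since $H\succeq H_s$ and $v_i$ is in the range of $H_s$, we have $v_i'H^+v_i\le\tau_i$. Also $\sum_Uv_i'H^+v_i\le\operatorname{tr}(H^+H)\le K$. Therefore

$$t_i\le4\tau_i\le4/m,\qquad\sum_Ut_i\le4K. \tag{8.4}$$

It follows that $|x_i|\le10R/\sqrt m\le1/2$ on $U$. Theorem 1(1) then gives the sharper bound $\sum_Ux_i^2\le3R$. Consequently

$$\|g\|^2\le8R,\qquad\max_U|x_i|\le\xi:=\sqrt{32R/m}\le\frac{\epsilon}{12R}.$$

This proves the first part of (8.2).

**3. Expansion of the error.** Flagged units have weight one. On $W_R$ we may therefore expand

$$D-D_c=\sum_U(c_i-1)\log(1+x_i)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\langle T_k,g^{\otimes k}\rangle,\qquad T_k=\sum_U(c_i-1)q_i^{\otimes k}.$$

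The tensors $T_k$ do not depend on $w$. We measure them in the Euclidean norm.

By Theorem 3(2), $\sum_U(c_i-1)(1+u_i)q_i=0$. Hence $T_1=-\sum_U(c_i-1)u_iq_i$. Theorem 3(3), together with (8.3), (8.4) and $K(K+2)\le R^2$, gives

$$\mathbb E\|T_1\|^2\le(K+2)\sum_U\frac{u_i^2t_i}{m\tau_i}\le\frac{16R^3}m.$$

For $k\ge2$, the same bounds give

$$\mathbb E\|T_k\|^2\le(K+2)\sum_U\frac{t_i^k}{m\tau_i}\le4R^2\Big(\frac4m\Big)^{k-1}.$$

No factor $S$ appears, because (8.4) bounds the sum of the $t_i$ over all shards together. Since $\xi\le1/4$,

$$\mathbb E\sup_{W_R}|D-D_c|\le\sum_{k\ge1}\frac{(8R)^{k/2}}k\,\mathbb E\|T_k\|\le\frac{R^2}{\sqrt m}\Big(8\sqrt2+32\sum_{k\ge2}\frac{\xi^{k-2}}k\Big)\le\frac{34R^2}{\sqrt m}=\frac{\epsilon\delta}2.$$

Markov's inequality and Theorem 2 complete the proof. □

**Theorem 5.** *One-Round Recovery of the Posterior*

**Claim.** Suppose that the panel has rank $K$ with tolerance $\eta\le\epsilon/N$, that the allocation is random, and that (3.5) holds. Then the messages and the final panel obey the size bound (3.6). With probability at least $1-\delta$, the likelihood bound (3.7) holds, and the posterior bounds (3.8) and (3.9) hold for every hyperprior of finite shortfall.

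*Proof.* **1. Size.** Theorem 3(1) bounds the messages. The quadratic forms tested in step 5 sum to at most $K$. The final panel therefore has at most $144KR^4/\epsilon^2+K(K+1)/2$ units.

Because $\hat v_i'\hat w=1$, preserving $\sum c_i\hat v_i\hat v_i'$ also preserves $\sum c_i\hat v_i$ and $\sum c_i$. In particular, $\sum\tilde c_i=N$.

**2. The master's reweighting.** Assume (8.2). Theorem 1(3) gives

$$|D\wedge R-D_c\wedge R|\le\epsilon\quad\text{on }W. \tag{8.5}$$

Hence $D_c(\hat w)=\min D_c$ lies in $[-\epsilon,0]$. Put

$$F_1=\ell_c(\hat w)-\ell_c=D_c-D_c(\hat w),\qquad F_2=\ell_{\tilde c}(\hat w)-\ell_{\tilde c}.$$

By (8.5), the set $\{F_1\le R-1\}$ is contained in $W_R$. It contains $\hat w$. Take $w$ in this set and put $z_i=\hat v_i'(w-\hat w)$.

We claim that every reweighted unit has $|z_i|\le\epsilon/(4R)$. For an unflagged unit, this follows from (8.2) and

$$z_i=\frac{x_i(w)-x_i(\hat w)}{1+x_i(\hat w)}.$$

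For a flagged unit that was not retained, the test in step 5 and Theorem 1(1) give

$$z_i^2\le\frac{\epsilon^2}{144R^4}\sum_{j\in J}z_j^2\le\frac{\epsilon^2}{16R^2}.$$

Over the reweighted units, the weights $c$ and $\tilde c$ give the same sums of $z_i$ and of $z_i^2$. The latter sum is at most $3R$ by Theorem 1(1). Since $|\log(1+z)-z+z^2/2|\le\frac23|z|^3$ for $|z|\le\frac12$,

$$|F_1(w)-F_2(w)|\le2\cdot\frac23\cdot\frac{\epsilon}{4R}\cdot3R=\epsilon.$$

Apply Theorem 1(3) with $t=R-1$, and put $\tilde D=F_2+D_c(\hat w)$. Combining the result with (8.5) gives

$$|D\wedge(R-2)-\tilde D\wedge(R-2)|\le2\epsilon\quad\text{on }W.$$

**3. The likelihood bound.** In $D$ and $\tilde D$, replace each $a_i'w(\theta)$ by $f_i(\theta)$ and leave the additive constants unchanged. Each function moves by at most $N\eta\le\epsilon$. For a suitable $Z>0$, the resulting functions are

$$G=\ell(w^*)-\log\mathcal L,\qquad\tilde G=\ell(w^*)-\log(Z\tilde{\mathcal L}).$$

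Their truncations at $R-2$ differ by at most $4\epsilon$.

At a point where both are at most $R-2$, we have $|Z\tilde{\mathcal L}-\mathcal L|\le(e^{4\epsilon}-1)\mathcal L\le5\epsilon\mathcal L$. At any other point both are at least $R-2-4\epsilon$. There, both $\mathcal L$ and $Z\tilde{\mathcal L}$ are at most

$$e^{\ell(w^*)+2+4\epsilon-R}\le e^{3-R}\sup\mathcal L.$$

This proves (3.7).

**4. The posterior bounds.** Let $P=\Pi(\cdot\mid Y)$ and $Q(d\theta)=Z\tilde{\mathcal L}(\theta)\Pi(d\theta)/\int\mathcal L\,d\Pi$. By (3.7),

$$|Q-P|\le5\epsilon P+\gamma\Pi$$

as measures. Thus $|Q(\Theta)-1|\le\|Q-P\|_1\le5\epsilon+\gamma$. Normalizing $Q$ gives $\frac12\|\tilde\Pi-P\|_1\le5\epsilon+\gamma$. (If $Q=0$, this bound is at least one, and $\tilde\Pi$ may be defined arbitrarily.) Both algorithms then apply the same kernel (3.4), which proves (3.8).

For (3.9) we may assume $\gamma\le1/4$, so that $Q(\Theta)\ge1/4$. With $\bar\psi=\int\psi\,dP$,

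$$\Big|\int(\psi-\bar\psi)\,dQ\Big|=\Big|\int(\psi-\bar\psi)\,d(Q-P)\Big|\le5\epsilon\,\mathrm{sd}(\psi\mid Y)+\gamma.$$

Dividing by $Q(\Theta)$ gives the result. □

**Theorem 6.** *Mixtures of Normals*

**Claim.** In the setting of Section 4, one can take $K=O((B^8\log N)^d)$, $R=O(K\log N)$ and $\delta=\epsilon$ so that (4.1) and statements (a), (b) and (c) hold.

*Proof.* Constants $C$ may change from line to line. In steps 1 to 3 they depend only on $d$.

**1. Tails.** Every $\phi_\nu$ with $\nu\in V_B$ is bounded by

$$\bar\phi(\beta)=B^d\exp\{-(\|\beta\|-B)_+^2/(2B^2)\}.$$

For $t\ge2B$, we have $\int_{\|\beta\|>t}\bar\phi\le CB^{2d}e^{-t^2/(16B^2)}$.

Choose $b_0=CB\sqrt{\log N}$ so that this tail integral at $b_0$ is at most $N^{-3}$. On the ball of radius $b_0$, the ratio of any two component densities is at most $\Gamma=\exp(CB^4\log N)$. Then choose $b=CB^3\sqrt{\log N}$ so that the tail integral at $b$ is at most $N^{-7}/\Gamma$. Consider the condition

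$$\int_{\|\beta\|>b}p_i(y_i\mid\beta)\phi_\nu(\beta)\,d\beta\le N^{-3}\int p_i(y_i\mid\beta)\phi_\nu(\beta)\,d\beta\qquad\text{for all }i\text{ and }\nu\in V_B. \tag{8.6}$$

Let the data come from any $\theta_0\in\Theta_B$. The integrals are almost surely finite, because $\bar\phi$ is integrable.

By Markov's inequality, $\mathbb P(\|\beta_i\|>b_0\mid y_i,\theta_0)\le1/2$ except with probability $2N^{-3}$. When this holds, the integral on the right of (8.6) is at least $f_i(\theta_0)/(2\Gamma)$ for every $\nu$. Moreover, by Fubini's theorem,

$$\mathbb E\left[\frac1{f_i(\theta_0)}\int_{\|\beta\|>b}p_i(y_i\mid\beta)\bar\phi(\beta)\,d\beta\right]\le\frac{N^{-7}}\Gamma.$$

So the left side of (8.6) is at most $N^{-4}f_i(\theta_0)/\Gamma$ for every $\nu$, except with probability $N^{-3}$. A union bound over units shows that (8.6) fails with probability at most $3N^{-2}$.

**2. Rank.** On the ball of radius $b$, the exponent $z=(\beta-\mu)'\Sigma^{-1}(\beta-\mu)/2$ lies in $[0,\Lambda]$, where $\Lambda=2B^2b^2$. Let $M=\lceil e^2\Lambda+3\log N\rceil$. The Taylor polynomial of $e^{-z}$ of degree $M-1$ has error at most

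$$\Lambda^M/M!\le e^{-M}\le N^{-3}e^{-z}.$$

This gives polynomials $P_\nu(\beta)$ of degree less than $2M$ with $|P_\nu/\phi_\nu-1|\le N^{-3}$ on the ball. Their coefficients are continuous in $\nu$.

Let $w(\theta)$ be the coefficient vector of $\int P_\nu\,\theta(d\nu)$. Its range $W$ is the convex hull of a compact set, and it has $K\le(2M)^d=O((B^8\log N)^d)$ coordinates. Let $a_i$ list the integrals over the ball of the corresponding monomials against $p_i(y_i\mid\beta)$. Under (8.6),

$$(1-N^{-3})^2f_i(\theta)\le a_i'w(\theta)\le(1+N^{-3})f_i(\theta). \tag{8.7}$$

Thus (3.2) holds with $\eta=N^{-2}\le\epsilon/N$.

Nonnegativity of $a_i'w$ and the upper bound in (8.7) hold even without (8.6). When (8.6) fails, the algorithm discards any unit with $a_i=0$, and we bound $\mathrm{TV}$ by one. With $R=O(K\log N)$, the size bound (4.1) follows from (3.6).

**3. Statement (a).** Put $Q(Y)=\int\prod_ia_i'w\ \lambda(dw)$. By the upper bound in (8.7), $Q$ integrates over $Y$ to at most $e$. The marginal density of $Y$ is $\int\mathcal L\,d\Pi$. Markov's inequality therefore gives $Q(Y)\le eN\int\mathcal L\,d\Pi$, except with probability $1/N$.

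Under (8.6), Theorem 1(2) gives $\sup\mathcal L\le e^2(N+1)^KQ(Y)$. On these two events,

$$\Delta(\Pi)\le(K+1)\log(N+1)+3.$$

Take $R=(K+3)\log(N+1)+6$, which satisfies (3.5) and makes $\gamma\le N^{-2}$. By Theorem 5,

$$\mathbb E[\mathrm{TV}]\le5\epsilon+N^{-2}+\delta+N^{-1}+3N^{-2}\le8\epsilon.$$

**4. Statement (b).** Constants may now depend on the quantities fixed in (b). We have $p_i\le1$, and Jensen's inequality gives $\int p_i\phi_\nu\ge N^{-C}$ for every outcome and every $\nu$. After enlarging the constant in $b$, condition (8.6) therefore holds for every $Y$.

By Carathéodory's theorem, $w^*=w(\theta^*)$ for some $\theta^*$ with at most $K+1$ atoms. By (8.7), $\mathcal L(\theta^*)\ge e^{-2}\sup\mathcal L$.

Partition the convex body $V_B$ into the Voronoi cells of a maximal $N^{-2}$-separated set. Each cell has diameter at most $2N^{-2}$ and base measure at least $N^{-C}$. Within a cell, $\log\phi_\nu(\beta)$ varies by $O(b^2N^{-2})=O(1/N)$, uniformly over $\|\beta\|\le b$. By (8.6), $\log\int p_i\phi_\nu$ also varies by $O(1/N)$.

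Let $E_1,\dots,E_k$ be the cells that carry $\theta^*$, with masses $\pi_1,\dots,\pi_k$. Let $E_0$ be the rest of $V_B$, and put $\pi_0=0$. Any $\theta$ with $\theta(E_j)\ge\pi_j/(1+1/N)$ for all $j$ then satisfies $\mathcal L(\theta)\ge e^{-C}\mathcal L(\theta^*)$.

Under the Dirichlet process, $\theta(E_j)=X_j/\sum_lX_l$, where the $X_j$ are independent gamma variables with shapes in $[N^{-C},C]$. (If $E_0$ is empty, $X_0=0$.) Put $h=1/(N(k+1))$. The required inequalities hold if $X_j\in[\pi_j,\pi_j+h]$ for every $j$. Each of these events has probability at least $N^{-C}$, because the gamma densities are at least $N^{-C}$ on $[h/2,2]$.

Hence $\Delta(\Pi)\le CK\log N$ for every $Y$. Take $R$ to be a sufficiently large multiple of $K\log N$, so that (3.5) holds and $\gamma\le1/N$. Theorem 5 gives the result.

**5. Statement (c).** Couple the unrestricted and conditioned models by using the same weights and labels, and redrawing only the components that fall outside $V_B$. The expected number of components occupied by the $N$ units is $O(\log N)$. The two laws of $(\{\beta_i\},Y)$ are therefore within total variation distance

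$$\chi\le C(\log N)\,G_0(V_B^c)\le\epsilon/3.$$

By the triangle inequality, the two conditional laws of $\{\beta_i\}$ given $Y$ are within $2\chi$ in expectation. Changing the law of $Y$ adds at most $\chi$ to the bound in (a), which applies once $N$ is large enough that $B\le N$ and $\epsilon\ge1/N$. The total is at most $8\epsilon+3\chi\le9\epsilon$. □

**Theorem 7.** *Limit of Averaging*

**Claim.** In the model of Section 5.1, every choice of worker rules satisfies (5.1). The full-data posterior mean under the uniform hyperprior has mean squared error $O(1/N)$, uniformly in $\theta$.

*Proof.* Let $X(y)$ be the ratio of the outcome probabilities under $g_1$ and $g_0$, minus one. Then $\mathbb E_0X=0$, and $|X|\le M$ for some $M\ge1$. Let $r^2$ be the left side of (5.1), and put

$$\alpha=2+\log S,\qquad t=\frac1{M\sqrt{\alpha n}}.$$

Choose a shard uniformly at random. Let $V$ be its output, and let $L$ be the likelihood ratio of its data between $\theta=t$ and $\theta=0$. The outputs are nonnegative, so

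$$\mathbb E_0V\le r,\qquad\mathbb E_0V^2\le S\,\mathbb E_0\Big(\frac1S\sum_s\hat\theta_s\Big)^2\le Sr^2.$$

The inequality $1+x\le e^x$ and Hoeffding's lemma give $\mathbb E_0L^\alpha\le\exp(n\alpha^2t^2M^2/2)=e^{\alpha/2}$. By Hölder's inequality,

$$t-r\le\mathbb E_tV=\mathbb E_0[VL]\le(\mathbb E_0V)^{1-2/\alpha}(\mathbb E_0V^2)^{1/\alpha}(\mathbb E_0L^\alpha)^{1/\alpha}\le e^{3/2}r.$$

Thus $r\ge t/6$, which is (5.1) with $c_0=1/(36M^2)$.

For the second statement, the full-data log-likelihood is $\sum_i\log(1+\theta X(y_i))$, up to a constant. By Chebyshev's inequality, for some $c_1>0$, its second derivative is at most $-c_1N$ on $[0,1]$, except with probability $O(1/N)$. On this event, the distance from the mode to the true value is at most the absolute score at the true value divided by $c_1N$. The posterior second moment about the mode is at most $1/(c_1N)$. The score has mean zero and variance $O(N)$, which gives the result. □

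**Theorem 8.** *Nonrandom Allocation*

**Claim.** Let $k=\lceil\log_2N\rceil$. Let $\beta_i\in\{1,\dots,2k\}$ have probability vector $\theta$, with the uniform hyperprior on the simplex. Let $y_i$ be a uniformly chosen set of classes that contains $\beta_i$.

1. Every panel has rank $2k$ with tolerance zero, and $\Delta(\Pi)\le2k\log(N+1)+1$.
2. For large $N$, there is a fixed division into two shards with the following property. Suppose that each worker sends one message, and that on every data set the master's draw of $\theta$ has a law within total variation distance $1/10$ of the posterior. Then the first worker must send $\Omega(N/\log^2N)$ bits in the worst case. This holds even with shared randomness, and even if the master sees the whole second shard.

*Proof.* **1.** The marginal likelihood $f_i(\theta)$ is proportional to $\theta(y_i)$, which is linear in $\theta$. Theorem 1(2) bounds the shortfall.

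**2.** We reduce from the index problem (Kremer et al., 1999). Put $q=\lfloor N/(117k^2)\rfloor$ and $n=39kq$. Choose distinct sets $A_1,\dots,A_q$ of $k$ classes each, which is possible because $\binom{2k}k\ge N$.

The first shard has $n$ units and encodes $x\in\{0,1\}^q$. For each $l$, it contains $39k$ units that report $A_l^c$ if $x_l=1$, and the set of all classes otherwise.

The second shard encodes an index $j$. For each class in $A_j$, it contains $2n$ units that report that class alone. This accounts for $N'=n(1+2k)\le N$ units in the two shards. The remaining units of the second shard report the set of all classes and can be ignored.

Let $X$ be the number of first-shard units whose class lies outside $A_j$, and put $u=\theta(A_j^c)$. Given the classes,

$$u\sim\mathrm{Beta}(k+X,\ k+N'-X).$$

Set $u_0=20k/(N'+2k)$.

Suppose $x_j=0$. Then every first-shard report meets $A_j$. Given all other classes, a unit takes each class in its report with probability proportional to one plus the number of other units in that class. A first-shard unit therefore lies outside $A_j$ with posterior probability at most $(k+\mathbb EX)/(2n)$. Summing over the shard gives $\mathbb EX\le k$. Hence $\mathbb Eu\le u_0/10$, and $\mathbb P(u>u_0\mid Y)\le1/10$.

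Suppose $x_j=1$. Then $X\ge39k$. Given the classes, the mean of $u$ is at least $2u_0$, and its variance is at most $1/40$ of its squared mean. Chebyshev's inequality gives $\mathbb P(u\le u_0\mid Y)\le1/10$.

By comparing its draw of $u$ with $u_0$, the master recovers $x_j$ with probability at least $4/5$, for any $j$. Take $x$ uniformly distributed. By Fano's inequality and the independence of the bits, the first message carries at least $(1-h_2(1/5))\,q$ bits of information about $x$, given the shared randomness. Here $h_2$ is the binary entropy. This is $\Omega(N/\log^2N)$. □

Two remarks complete the comparison in Section 5.2. First, the messages of $\mathcal A_2$ in this model are polylogarithmic in bits as well as in units. Rounding the unflagged weights down to multiples of $\epsilon/N$ changes $D_c$ by at most $\epsilon$ on $W_R$, by (8.2). If the master omits step 5, Theorem 1(3) and steps 3 and 4 of the proof of Theorem 5 then apply as before.

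Second, the second shard can be absorbed into a Dirichlet hyperprior. The same argument then shows that a summary of $n$ units that is accurate under all Dirichlet hyperpriors needs $\Omega(n/\log n)$ bits, even with a single worker.
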